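# Without Nesting, the Sharir–Welzl Algorithm Is Exponential on Simple Stochastic, Parity, Mean Payoff and Discounted Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halman solves a Simple Stochastic Game (SSG) in strongly subexponential time by nesting two copies of the Sharir–Welzl algorithm, one for each player. We determine what happens when a single copy is run on the edges of both players. Consider halting SSGs with $d$ max vertices, $m$ min vertices and outdegree at most $k$, where $1\le m\le d$ and $2\le k\le d$. The worst-case expected number of switches is
$$\exp\Theta\!\left(\frac{d\log k}{\log(2d/m)}\right).$$
For games with $n$ vertices this is $e^{\Theta(n\log n)}$, and it is $e^{\Theta(n)}$ even with one min vertex. For the variant that discards the edge leaving the basis, we obtain the tight bound $e^{\Theta(\sqrt{dm})}$ on binary games with $\log d\le m\le d$. Consequently, Random-Facet and the randomized least-index rule of Murty take exponential expected time on some P-matrix linear complementarity problems.

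We also prove an $e^{\Omega(n)}$ lower bound for the first algorithm on Parity Games with three colors, and on the Mean Payoff and Discounted Payoff Games obtained from them by the standard reductions.

**Key Words.** Simple stochastic games, LP-type problems, Random-Facet, Lower bounds, Linear complementarity.

## 1. Introduction

Halman [H] proved that a Simple Stochastic Game is an LP-type problem whose constraints are the edges of one player. The algorithm of Sharir and Welzl [SW], [MSW] then solves a halting game with $n$ vertices in $e^{O(\sqrt{n\log n})}$ expected arithmetic operations. The same bound follows for Parity Games (PGs), Mean Payoff Games (MPGs) and Discounted Payoff Games (DPGs). For binary SSGs he recovers the $e^{O(\sqrt n)}$ bound of Ludwig [L].

His algorithm has two levels. Whenever the outer level changes one edge of the maximizer, the inner level solves a whole LP-type problem to find the best reply of the minimizer. The game itself is symmetric, however, and the last section of [H] describes it by one objective function on the edges of both players. This suggests an improvement: run the Sharir–Welzl algorithm once, on all these edges. A basis is then a pair of strategies, and a basis computation, which we call a *switch*, solves one system of linear equations. The resulting *one-level algorithm* is correct, and it is the usual algorithm when only one player has choices.

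We show that this improvement is impossible, and we determine by how much it fails. On halting SSGs with $d$ max vertices, $m$ min vertices and outdegree at most $k$, where $1\le m\le d$ and $2\le k\le d$, the worst-case expected number of switches is $\exp\Theta(d\log k/\log(2d/m))$ (Theorem 5.3). So the square roots in the bounds of [H] disappear. One min vertex already makes the algorithm exponential.

One might suspect that the algorithm is slow only because it reconsiders edges that it has just switched away from. We therefore also analyze the variant that discards such an edge for the duration of the next recursive call. On binary games this is the Random-Facet algorithm for cubes [G]. For $\log d\le m\le d$ its worst case is $e^{\Theta(\sqrt{dm})}$ (Theorem 5.4), whereas two nested copies cost $e^{O(\sqrt d+\sqrt m)}$.

The closest earlier lower bounds concern acyclic instances, on which the algorithm is subexponential. Matoušek [Ma] proved a bound of $2^{\Omega(\sqrt n)}$ on abstract $n$-cubes. Friedmann, Hansen and Zwick [FHZ] proved a bound of $2^{\tilde\Omega(n^{1/3})}$ for shortest path problems with $n$ edges. Zwick [Z] recently sharpened the upper bound for the case in which the edges of only one player are removed.

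It is known that switches by both players can cycle [Co2], and that cycles invalidate the subexponential analysis [GMRS]. Pairs of strategies are the bases of a P-matrix linear complementarity problem (P-LCP) [GR], [JS]. For such problems, exponential lower bounds are known for Random-Edge [Mo] and for deterministic pivoting methods, even on games [FJS]. Foniok, Fukuda, Gärtner and Lüthi [FFGL] left open whether the randomized least-index rule of Murty remains subexponential on P-LCPs with cycles. We show that it does not, and that neither does Random-Facet (Corollary 5.5). We know of no earlier exponential lower bound for these two rules, even on abstract unique sink orientations of cubes.

Table 1 states our bounds in terms of the number $n$ of vertices.

**Table 1.** Worst-case expected running times. All SSGs are halting.

| Games | Two levels [H] | One level (this paper) |
|---|---|---|
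| Binary SSG | $e^{O(\sqrt n)}$ | $e^{\Theta(n)}$ |
| SSG | $e^{O(\sqrt{n\log n})}$ | $e^{\Theta(n\log n)}$ |
| Binary SSG, one min vertex | polynomial | $e^{\Theta(n/\log n)}$ |
| SSG, one min vertex | $e^{O(\sqrt{n\log n})}$ | $e^{\Theta(n)}$ |
| PG, MPG, DPG with $O(n)$ edges | $e^{O(\sqrt{n\log n})}$ | $e^{\Theta(n)}$ |

These are bounds on particular algorithms and not on the complexity of the games. Methods outside the LP-type framework give, for example, quasipolynomial algorithms for PGs [CJK+] and for SSGs [SF].

Our games contain a sequence of large *blocks* of max vertices. Deleting one optimal edge in a block can reverse the preferences of every vertex in the next block. With one player such a sequence must come to an end. We close it into a cycle by a small *relay*, which needs only one min vertex. A passage through the relay is unlikely, but the branching of the recursion in $O(\log(2d/m))$ blocks pays for it.

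Several ingredients are borrowed. Resetting the less significant part of an instance goes back to [Ma], where it is done by parities, and to the randomized counters of [FHZ]. We compute parities with the iterated tent map, a familiar device for piecewise linear circuits [T]. We estimate the size of the recursion tree along a weighted random path, as Knuth [K] does. Our upper bounds extend the hidden dimension argument of [SW] and [MSW].

## 2. Definitions and Previous Results

We write $\log$ for the logarithm to base 2, and $H-h$ for $H\setminus\{h\}$.

### 2.1. Simple Stochastic Games

An SSG is a directed graph with *max*, *min* and *average* vertices and two sinks, which we denote by $[0]$ and $[1]$. A token is moved by the maximizer at max vertices, by the minimizer at min vertices, and according to given probabilities at average vertices. The maximizer wants the token to reach $[1]$. The game is *halting* if, under every pair of positional strategies, every vertex has a path to a sink. All our SSGs are halting. The game is *binary* if all outdegrees are at most 2 and every average vertex tosses a fair coin.

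Max and min vertices are called *controlled*. As in [H], their numbers are $d$ and $m$, and the sets of edges leaving them are $S$ and $D$. The bound $k$ on the outdegree refers to controlled vertices. Let $F=S\cup D$.

A *sub-game* is a set $H\subseteq F$ that contains an edge out of every controlled vertex. A *basis* is a sub-game with exactly one edge out of each, that is, a pair of strategies. Let $v_H$ be the vector of values of the game restricted to $H$, and let $\mu(H)$ be the sum of its entries.

An edge $h=(x,z)\in F$ *violates* a basis $B$ if either $h\in S$ and $v_B(z)>v_B(x)$, or $h\in D$ and $v_B(z)<v_B(x)$. We write $B[h]$ for the basis in which $h$ replaces the edge of $B$ out of $x$. A basis $B\subseteq H$ is *optimal* for $H$ if no edge of $H$ violates it.

**LEMMA 2.1** ([Co1]; see also Section 2.1 of [H]). *Let $H$ be a sub-game of a halting SSG.*

(a) *$v_H$ is the unique vector that equals $0$ and $1$ at the sinks, and at each other vertex equals the maximum, minimum or weighted average over its successors, according to its type. Optimal bases exist, and $B\subseteq H$ is optimal if and only if $v_B=v_H$.*

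(b) *Deleting edges of $S$ increases no value, and deleting edges of $D$ decreases no value.*

(c) *Suppose that no edge of $H\cap D$ violates the basis $B\subseteq H$, and that $h\in S$ violates $B$. Then $\mu\big((B[h]\cap S)\cup(H\cap D)\big)>\mu(B)$.*

We call $h\in H$ *critical* in $H$ if $H-h$ is a sub-game and $v_{H-h}\ne v_H$.

**OBSERVATION 2.2.** *If $B$ is optimal for $H-h$, then $h$ violates $B$ if and only if $h$ is critical in $H$. A critical edge belongs to every optimal basis of $H$. In particular, different critical edges leave different vertices.*

PROOF. The edge $h$ does not violate $B$ exactly when $B$ is optimal for $H$, that is, when $v_H=v_B=v_{H-h}$. An optimal basis of $H$ that avoids $h$ is also optimal for $H-h$, so in that case $h$ is not critical. □

### 2.2. The One-Level Algorithm

Figure 1 shows the algorithm of [SW] applied to the edges of both players. Its arguments are a sub-game $H$ and a basis $C\subseteq H$.

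> **Function** joint$(H,C)$
> 1. If $H=C$, return $C$.
> 2. Choose $h\in H\setminus C$ uniformly at random.
> 3. Let $B=$ joint$(H-h,C)$.
> 4. If $h$ does not violate $B$, return $B$.
> 5. (*Switch.*) Return joint$(H,B[h])$.

**Fig. 1.** The one-level algorithm.

Function facet is the same, except that its call in step 5 has the arguments $(H-e,B[h])$, where $e$ is the edge replaced by $h$. We consider it only on binary games. By Observation 2.2 we have $v_{H-e}=v_H$, so both functions return an optimal basis of $H$.

For either function, let $U(H,C)$ be one plus the expected number of switches. Let $H_h$ be the first argument of the call in step 5, and let $N=|H\setminus C|=|H|-d-m$. Then

$$N\,U(H,C)=\sum_{h\in H\setminus C}U(H-h,C)+\sum_{\substack{h\in H\setminus C\\ h\text{ critical}}}\mathbb E\,U(H_h,B[h]),\tag{1}$$

where the expectation is over the basis $B$ returned in step 3.

## 3. Bounding the Number of Switches from Above

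Fix a game. Let $u(N)$ be the maximum of $U(H,C)$ over all pairs with $|H\setminus C|=N$, so that $u(0)=1$. Until Theorem 3.5 we consider Function joint. It can cycle, so even the finiteness of $u$ needs a proof.

**LEMMA 3.1.** *For $N\ge1$ we have $u(N)\le\big(1+2\min\{N,d+m\}/N\big)\,u(N-1)$. In particular, $u(N)\le3^N$.*

PROOF. Regard step 5 as a jump back to step 2. The call then chooses edges $h_1,h_2,\dots$ until one of them is not critical in $H$. Each choice contributes at most $u(N-1)$ to $U(H,C)$ in conditional expectation. Let $\nu$ be the number of critical edges. They leave different vertices, each of which has at least two edges in $H$, so $\nu\le\min\{N,d+m\}$. It suffices to show that the expected number of choices is at most $1+2\nu$. We may assume that $\nu\ge1$.

Define a $0/1$ matrix $A$ on the critical edges by setting $A_{hh'}=1$ if $h\ne h'$ and some optimal basis of $H-h$ avoids $h'$. If $h_t$ and $h_{t+1}$ are both critical, then they are different and leave different vertices, so $A_{h_th_{t+1}}=1$.

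We claim that $A_{hh'}+A_{h'h}\le1$. Otherwise $H-h$ and $H-h'$ both have optimal bases inside $H-h-h'$, so they have the same value vector. This vector satisfies the equations of Lemma 2.1(a) for their union $H$, which contradicts the criticality of $h$.

The row sums of $A/N$ are less than 1. Hence $x=\sum_{t\ge0}(A/N)^t\mathbf 1$ is well defined, and $x=\mathbf 1+Ax/N$. Let $\Sigma$ be the sum of the entries of $x$. The probability that $h_1,\dots,h_t$ are all critical is at most $\mathbf 1^{\top}A^{t-1}\mathbf 1/N^t$, so the expected number of choices is at most $1+\Sigma/N$. Finally,
$$\frac{\Sigma^2}{\nu}\le x^{\top}x=\Sigma+\frac{x^{\top}Ax}{N}\le\Sigma+\frac{\Sigma^2}{2\nu}.$$
Thus $\Sigma\le2\nu$, and the expected number of choices is at most $1+2\nu/N$. This is the factor in the statement. □

To do better when $m$ is small, we measure the progress of the maximizer. Let
$$\gamma(H,C)=\mu\big((C\cap S)\cup(H\cap D)\big).$$
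Call $e\in H\cap S$ *frozen* if $H-e$ is not a sub-game or $\mu(H-e)<\gamma(H,C)$. By Lemma 2.1(b), frozen edges belong to $C$. Let $\dim(H,C)$ be $d$ minus the number of frozen edges. Then $0\le\dim(H,C)\le\min\{d,N\}$.

**LEMMA 3.2.** *Let $j=\dim(H,C)$ and $\Delta\ge\min\{d,N\}$.*

(a) *If $h\in(H\setminus C)\cap S$, then $\dim(H-h,C)\le j$.*

(b) *If $h\in(H\setminus C)\cap D$, then $\dim(H-h,C)\le j+n_h$, for numbers $0\le n_h\le\Delta$ with $\sum_hn_h\le m\Delta$.*

(c) *Let $h_1,h_2,\dots$ be the critical edges in $(H\setminus C)\cap S$, in order of nondecreasing $\mu(H-h_i)$. If $B$ is optimal for $H-h_i$, then $\dim(H,B[h_i])\le j-i$.*

PROOF. (a) Deleting $h$ does not change $\gamma$ and does not increase any $\mu(H-e)$.

(b) Deleting $h$ does not decrease $\gamma$. So a frozen edge $e$ stays frozen unless $H-e$ is a sub-game in which $h$ is critical. Let $n_h$ be the number of such $e$. At most $\Delta$ edges $e\in C\cap S$ leave a sub-game when deleted, and each of these sub-games has at most $m$ critical edges in $D$.

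(c) By Lemma 2.1, $\gamma(H,B[h_i])>\mu(H-h_i)\ge\gamma(H,C)$. So the frozen edges stay frozen, and $h_1,\dots,h_i$ join them. □

**LEMMA 3.3.** *Let $\Lambda>0$, $N_1<N_2$, $\Delta=\min\{d,N_2\}$ and $R=\Delta/\Lambda+me^\Lambda$. If $N_1\ge2R$, then $u(N_2)\le e^\Lambda(N_2/N_1)^{4R}\,u(N_1)$.*

PROOF. Put $\theta=\Lambda/\Delta$. For $N\le N_2$, let $\phi(N)$ be the maximum of $U(H,C)e^{-\theta\dim(H,C)}$ over all pairs with $|H\setminus C|=N$. Then $\phi(N)\le u(N)\le e^\Lambda\phi(N)$.

Multiply (1) by $e^{-\theta\dim(H,C)}$. By convexity, $\sum_h(e^{\theta n_h}-1)\le m(e^\Lambda-1)$. So by Lemma 3.2(a) and (b), the first sum becomes at most $(N+R)\phi(N-1)$. In the second sum, the edges of $S$ contribute at most $\sum_{i\ge1}e^{-\theta i}\phi(N)\le\phi(N)/\theta$ by Lemma 3.2(c). The edges of $D$ contribute at most $me^\Lambda\phi(N)$. Hence
$$(N-R)\,\phi(N)\le(N+R)\,\phi(N-1).$$
For $N\ge2R$ this gives $\phi(N)\le(1+4R/N)\phi(N-1)$. Now multiply over $N_1<N\le N_2$. □

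**THEOREM 3.4.** *If $1\le m\le d$ and $k\ge2$, then Function joint makes $\exp O(d\log k/\log(2d/m))$ switches in expectation, from every initial basis.*

PROOF. Initially $N\le2dk$. Let $\Lambda=\frac12\ln(d/m)$. If $\Lambda\le8$, Lemma 3.1 gives the bound $e^{O(d\log k)}$, as required. Suppose that $\Lambda>8$, and put $P=me^\Lambda=de^{-\Lambda}$.

If $N>d$, Lemma 3.3 with $N_1=d$ gives $u(N)\le e^\Lambda(2k)^{8d/\Lambda}u(d)$. If $8P\le N\le d$, we apply it with $N_2=N$ and $N_1=\lceil N/2\rceil$. Here $R=N/\Lambda+P\le N/4$, so
$$u(N)\le e^\Lambda\,2^{4N/\Lambda+4P}\,u(\lceil N/2\rceil).$$
After $O(\Lambda)$ halvings we reach $N<8P$, where $u(N)\le3^{8P}$. The total exponent is $O(d\log k/\Lambda+\Lambda^2+P\Lambda)$, which is $O(d\log k/\Lambda)$. □

**THEOREM 3.5.** *On a binary SSG with $1\le m\le d$, Function facet makes $e^{O(\sqrt{dm})}$ switches in expectation, from every initial basis.*

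PROOF. For this function $u(N)\le2^N$. Fix $N_2>m$ and put $\theta=1/\sqrt{mN_2}$. For $|H\setminus C|\le N_2$ define
$$W(H,C)=e^{\theta\dim(H,C)}\big(2e^{\theta N_2}\big)^{m(H)},$$
where $m(H)$ is the number of min vertices with two edges in $H$. Then $1\le W\le e^{O(\sqrt{mN_2})}$.

If $h\in D$, then $m(H)$ drops by one in both recursive calls, so each has weight at most $W/2$. If $h\in S$, the first call has weight at most $W$. By Lemma 3.2(c) and (a), the second call for the critical edge $h_i$ has weight at most $e^{-\theta i}W$.

So the maximum $\phi(N)$ of $U/W$ satisfies $\phi(N)\le(1+1/(\theta N))\phi(N-1)$. It follows that $u(N_2)\le e^{O(\sqrt{mN_2})}u(\lceil N_2/2\rceil)$. Start with $N_2\le2d$ and halve until $N_2\le m$. The exponents decrease geometrically, and their sum is $O(\sqrt{dm})$. □

## 4. Constructing the Hard SSGs

The construction has positive integer parameters $L$, $r$, $b$ and $k$, where $b,k\ge2$ are powers of 2. Put
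$$\rho=\log(2kb),\qquad\delta_1=\tfrac14,\qquad\delta_{i+1}=\frac{\delta_i}{4\cdot8^\rho},\qquad\delta=\delta_{L+1}.$$

We write $x\vee x'$, $x\wedge x'$ and $\langle x,x'\rangle$ for a new max, min and fair average vertex with successors $x$ and $x'$. One chain $[2^{-j}]=\langle[2^{-j+1}],[0]\rangle$ supplies vertices of value $2^{-j}$. The *gap* of a pair $(x,x')$ of vertices is the value of $x$ minus the value of $x'$.

**The levels.** Level $i$, for $1\le i\le L$, has an input pair $(p_i,q_i)$ and an output pair $(p_{i+1},q_{i+1})$. By taking midpoints repeatedly, we obtain vertices $t_0=q_i,t_1,\dots,t_{2k}=p_i$ whose values form an arithmetic progression.

The *block* $Z_i$ consists of $b$ max vertices with $k$ edges each. The $j$th edge of such a vertex goes either to $t_{2j-1}$ or to $t_{2j}$. This binary choice is the *label* of the edge, and we fix the labels in Section 5. The index of the head of an edge is its *height*. In a sub-game $H$, every block vertex has a highest and a lowest edge, which we call its *top* and *bottom* edges. Let $K_i(H)$ be the sum of the heights of the top edges in $Z_i$.

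Let $\bar z_i$ be the root of a complete binary tree of average vertices whose leaves are the vertices of $Z_i$. We use two operations on pairs:
$$\mathrm{center}_\epsilon(x,x')=\big(\langle x,[0]\rangle,\ \langle x',[\epsilon/2]\rangle\big),\qquad \mathrm{abs}(x,x')=\big(x\vee x',\ \langle x,x'\rangle\big).$$
Start with the pair $(\bar z_i\vee q_i,\ q_i)$ and with $\epsilon=\delta_i$. Repeat the following $\rho$ times: apply $\mathrm{center}_\epsilon$, apply $\mathrm{abs}$, and divide $\epsilon$ by 8. One more application of $\mathrm{center}_\epsilon$ gives the output pair.

**LEMMA 4.1.** *Let $H$ be a sub-game that lacks no edge of level $i$ other than block edges.*

(a) *If the input gap is $\delta_i$, then the top edge is the unique best edge at every vertex of $Z_i$, and the output gap is $(-1)^{K_i(H)}\delta_{i+1}$.*

(b) *If the input gap is negative, then the bottom edge is the unique best edge at every vertex of $Z_i$, and the output gap is $\delta_{i+1}$.*

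*If the input values lie in $[0,1]$, both output values lie in $[0,\frac14]$.*

PROOF. The statements about best edges are immediate. The starting pair has gap $\delta_iK/2^\rho$, where $K=K_i(H)\le2^\rho$ in case (a) and $K=0$ in case (b).

The operation $\mathrm{center}_\epsilon$ turns a gap $\epsilon\xi$ into $\frac\epsilon4(2\xi-1)$, and $\mathrm{abs}$ turns this into $\frac\epsilon8|2\xi-1|$. So one repetition replaces $\xi=K'/2^j$ by $|K'-2^{j-1}|/2^{j-1}$. This changes the parity of the numerator only when $j=1$. After $\rho$ repetitions, therefore, $\xi=1$ if $K$ is even and $\xi=0$ if $K$ is odd. The last centering gives the stated gap.

Centering turns an upper bound $y$ on both values into $y/2+1/16$, and $\mathrm{abs}$ preserves upper bounds. There are at least three centerings, and three of them turn $1$ into $15/64$. □

**The relay.** Write $p=p_{L+1}$, $q=q_{L+1}$ and $o=\langle p,q\rangle$. For $1\le j\le r$ define
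$$a_j=w\vee q,\qquad \alpha=a_1\wedge\dots\wedge a_r,\qquad y_j=o\wedge\alpha,\qquad \beta=y_1\vee\dots\vee y_r,\qquad w=p\vee\beta^+.$$
Each of $\alpha$ and $\beta$ is built from $r-1$ binary vertices. In particular, $\alpha=a_1$ and $\beta=y_1$ when $r=1$. The vertex
$$\beta^+=\langle\beta,\langle\beta,\dots\langle\beta,[1]\rangle\dots\rangle\rangle$$
is built from $\log(4/\delta)$ average vertices, so its value is $v(\beta)+\frac\delta4(1-v(\beta))$. We close the cycle by setting
$$p_1=\langle[\tfrac12],[1]\rangle,\qquad q_1=[\tfrac12]\vee w.$$

The game is halting. Indeed, it is acyclic without the two edges out of $w$, and both successors of $w$ have paths to a sink through average vertices only.

There are $M=Lbk$ block edges and
$$g=2L(\rho+1)+8r$$
other controlled edges. The game has $2r-1$ min vertices, at most $Lb+g$ max vertices, and $O(L(b+k+\rho))$ average vertices. It is binary when $k=2$.

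Call the edges $(a_j,q)$ and $(y_j,\alpha)$ *spare*. A sub-game is *regular* if it lacks only block edges and spare edges. For a regular $H$, define signs by $s_1(H)=+$ and
$$s_{i+1}(H)=-\iff s_i(H)=+\ \text{ and }\ K_i(H)\text{ is odd}.$$
Define $s'_i(H)$ by the same recursion, starting from $s'_1(H)=-$. A basis $C\subseteq H$ *follows* a sign vector $c$ if, for each $i\le L$, it uses the top edges of $H$ in $Z_i$ when $c_i=+$, and the bottom edges when $c_i=-$.

**LEMMA 4.2.** *Let $H$ be regular.*

(a) *Under $v_H$ the gap of $(p_i,q_i)$ is $s_i(H)\delta_i$ for all $i\le L+1$, and every optimal basis follows $s(H)$. If $s_{L+1}(H)=-$, every optimal basis contains all edges $(a_l,q)$ of $H$.*

(b) *If $s_{L+1}(H)=+$ and $(a_j,q)\in H$, then $h=(a_j,w)$ is critical. Every optimal basis of $H-h$ follows $s(H)$ and contains all edges $(y_l,\alpha)$ of $H$.*

(c) *If $s_{L+1}(H)=+$ and $(y_j,\alpha)\in H$, then $h=(y_j,o)$ is critical. Every optimal basis of $H-h$ follows $s'(H)$.*

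PROOF. By Lemma 2.1(a), it suffices to exhibit a solution of the value equations in each case. In this proof the name of a vertex also stands for its value.

For (a) and (b), set $q_1=\frac12$ and evaluate the levels in order. Lemma 4.1 gives the stated gaps and $p,q\le\frac14$. In the solutions below $w\le\frac14$, so the equation at $q_1$ holds.

(a) Set $y_l=\beta=o$ for all $l$. Then $o<\beta^+<o+\delta/2$. If $s_{L+1}=+$, then $p=o+\delta/2$, and $w=a_l=\alpha=p$ completes a solution.

If $s_{L+1}=-$, then $p<o<\beta^+<q$. Set $w=\beta^+$. Set $a_l=q$ if the spare edge of $a_l$ is present, and $a_l=w$ otherwise. Then $\alpha\ge w>o$, so the equations at the $y_l$ hold. Since $q>w$, optimal bases use the available edges $(a_l,q)$.

(b) Set $a_j=\alpha=q$, and set $w=a_l=p$ for $l\ne j$. Set $y_l=q$ if the spare edge of $y_l$ is present, and $y_l=o$ otherwise. Then $\beta\le o$ and $\beta^+<p$, so this is a solution for $H-h$. It differs from $v_H$ at $a_j$, and it has $\alpha<o$.

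(c) Give the value 1 to $w$, to all $a_l$, and to $\alpha,y_j,\beta,\beta^+$ and $q_1$. The first input gap is now negative. Evaluate the levels by Lemma 4.1, and set $y_l=o$ for $l\ne j$. This is a solution for $H-h$, and it differs from $v_H$ at $w$. □

## 5. Proving the Lower Bounds for SSGs

We treat both functions together. For Function facet we assume that $k=2$.

A *state* $(H,c,i)$ consists of a regular sub-game $H$, a vector $c\in\{+,-\}^L$ and a *phase* $i\in\{1,\dots,L+2\}$, such that

- $s_l(H)=+$ for all $l\le\min\{i,L+1\}$;
- $c_l=+$ for all $l\le\min\{i-1,L\}$, and $c_i=-$ if $i\le L$.

A basis $C\subseteq H$ *fits* the state if it follows $c$ and, in phase $L+1$ or $L+2$, contains all spare edges of $H$ at the vertices $a_j$ or $y_j$, respectively. The *cost* of a state is the minimum of $U(H,C)$ over the bases that fit it. Informally, the blocks before the current one are solved, and the current block, or the current half of the relay, is set the wrong way.

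There are two kinds of moves between states.

**Deleting a block edge $h$.** If $h\in H$ and $h$ is not one of the edges prescribed by $c$, we remove it from $H$. Otherwise nothing happens. The result is a state, because the top edges in the blocks before phase $i$ are prescribed. A basis that fits the old state also fits the new one.

**Advancing through an edge $h$.** In a phase $i\le L$, call $h$ *decisive* if it is the top edge of a vertex of $Z_i$ with at least two edges in $H$, and the second highest edge there has height of the opposite parity. During this phase, $s_{i+1}(H)$ changes exactly when a decisive edge is deleted. The allowed advances are as follows; sign vectors are truncated to length $L$.

| Phase | Edge $h$ | New signs | New phase |
|---|---|---|---|
| $i\le L$ | decisive, provided $s_{i+1}(H)=+$ | $s(H-h)$ | $i+1$ |
| $L+1$ | $(a_j,w)$, provided $(a_j,q)\in H$ | $s(H)$ | $L+2$ |
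| $L+2$ | $(y_j,o)$, provided $(y_j,\alpha)\in H$ | $s'(H)$ | $1$ |

The new sub-game is $H_h$. For Function joint it is $H$. For Function facet it is $H$ without the other edge at the tail of $h$.

**LEMMA 5.1.** *Suppose that $C$ fits a state from which we may advance through $h$. Then $h\in H\setminus C$ and $h$ is critical. The advance leads to a state, and $B[h]$ fits this state for every optimal basis $B$ of $H-h$.*

PROOF. Let $i\le L$. The basis $C$ uses the bottom edges in $Z_i$, so $h\notin C$. The vectors $s(H)$ and $s(H-h)$ both begin with $i$ plus signs, and their next entries are $+$ and $-$, respectively. Lemma 4.2(a), applied to both sub-games, shows that $h$ is critical and that $B$ follows $s(H-h)$ in $H-h$. Hence $B[h]$ follows this vector in $H$. If $i=L$, it also contains the spare edges at the $a_j$.

The two relay phases are Lemma 4.2(b) and (c). Finally, the edge discarded by Function facet is not in $B[h]$, and it is either a spare edge or a block edge that is not a top edge. So discarding it affects none of these conclusions. □

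**LEMMA 5.2.** *Let $Q$ be a positive integer, and suppose that*
$$g\le\frac b{1000},\qquad L\ge4\log\frac{2b}r,\qquad LQ\le\frac{b\log k}{2000}.\tag{2}$$
*Then for some choice of the labels and some basis $C$, Function joint has $U(F,C)\ge2^{LQ/4-1}$. The same holds for Function facet if $k=2$ and $Q\le r/2$.*

PROOF. We define a random walk on states that starts at $(F,(-,+,\dots,+),1)$. Each step has a weight. Put $\eta=M/(M+g)$. Every step begins by drawing one of the $M$ block edges, say $h$, uniformly and independently.

- In a phase $i\le L$, if we may advance through $h$, we toss a fair coin. On heads we advance and on tails we delete $h$. Either way the weight is $2\eta$. If we may not advance through $h$, we delete it, with weight $\eta$.
- In a relay phase, with probability $b/M$ we advance through a uniformly chosen allowed edge, with weight $\eta r/(2b)$. Otherwise we delete $h$, with weight $\eta$.

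A *round* consists of $L+2$ advances. The walk *succeeds*, and stops, when it completes $Q$ rounds. In any case it stops after
$$T=112\,LQM/b$$
steps. A relay phase always has at least $r/2$ allowed edges. For Function facet this follows from $Q\le r/2$.

*Step 1: the weights give a lower bound.* Fix the labels, and let $C$ fit the current state. Add $(M+g-N)\,U(H,C)$ to both sides of (1). The added terms account for the deletions in which nothing happens. By Lemma 5.1, the cost of the state is at least $1/(M+g)$ times the sum, over all deletions and advances, of the cost of the resulting state.

For each move of the walk, its probability times its weight is at most $\eta/M=1/(M+g)$. All costs are at least 1. By induction on the number of remaining steps, the initial cost is therefore at least the expected product of the weights.

By (2), on a successful walk this product is at least
$$\eta^T\Big(2^L\Big(\frac r{2b}\Big)^2\Big)^Q\ \ge\ e^{-gT/M}\,2^{LQ/2}\ \ge\ e^{-0.112\,LQ}\,2^{LQ/2}\ \ge\ 2^{LQ/4}.$$
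It remains to show that the walk succeeds with probability at least $\frac12$ when the labels are independent and uniform. Some fixed choice of labels then does at least as well.

*Step 2: the blocks are not used up.* Call a block vertex *exhausted* if at most one of its edges has not yet been drawn. A vertex that is not exhausted has at least two edges in $H$. For Function facet this holds because neither of its two edges has been drawn.

By (2), $T\le M\log k/16$. Let $\pi$ be the probability that a given edge occurs among $T$ draws. We claim that $\pi^{k/2}\le1/16$. For $k\le256$ this follows from $\pi\le\log k/16$. For $k>256$ it follows from $1-\pi\ge4^{-T/M}\ge k^{-1/8}$.

Split the edges of each block vertex into two equal halves. At an exhausted vertex, one half has been drawn completely. When balls are thrown independently into bins, the probability that some given bins are all occupied is at most the product of the individual probabilities [DR]. So the probability that some block has $b/2$ exhausted vertices after $T$ draws is at most
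$$L\cdot2^b\cdot2^{b/2}\cdot\pi^{kb/4}\le L\,2^{-b/2}\le\tfrac14 .$$

*Step 3: decisive edges are frequent.* We reveal the label of an edge only when it is needed. This happens when the edge becomes a top edge. It also happens when the edge is the second highest at a vertex of the current block and the top edge of that vertex is drawn. These labels suffice to run the walk. Hence, given the past, the other labels are independent and uniform.

Consider a vertex of the current block with top edge $h$ and second highest edge $h'$. If the label of $h'$ is hidden, then $h$ is decisive with probability $\frac12$. Suppose that it has been revealed. Since $H$ only shrinks, $h'$ has never been a top edge. So its label was revealed at an earlier draw of $h$, in a phase belonging to this block. The edge $h$ survived that draw, so the walk advanced through it. Thus the heights of $h$ and $h'$ have opposite parity, and $h$ is decisive.

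Call a step *useful* if it draws a decisive edge in a block phase or advances in a relay phase. As long as every block has fewer than $b/2$ exhausted vertices, each step is useful with conditional probability at least $b/(4M)$. Let $T^*$ be the number of steps made under this condition.

*Step 4: few useful steps are needed.* The walk sees at most $LQ$ heads, so the expected number of tosses is at most $2LQ$. If a decisive edge is drawn without a toss, then $s_{i+1}$ becomes $+$, and the next decisive draw causes a toss. So the expected number of useful steps is at most $4LQ+1+2Q\le7LQ$.

Step 3 now gives $\mathbb E\,T^*\le28LQM/b=T/4$, and hence $\Pr(T^*=T)\le\frac14$. If the walk fails, then either $T^*=T$ or the event bounded in Step 2 occurs. So it succeeds with probability at least $\frac12$. □

In the next two theorems, the worst case is taken over games and initial bases. The implied constants are absolute, and $d$ exceeds an absolute constant. Adding controlled vertices with a single edge to a sink does not affect the algorithms. Hence it does not matter whether $d$ and $m$ are exact counts or upper bounds.

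**THEOREM 5.3.** *Let $1\le m\le d$ and $2\le k\le d$. On halting SSGs with $d$ max vertices, $m$ min vertices and outdegree at most $k$, the worst-case expected number of switches of Function joint is*
$$\exp\Theta\!\left(\frac{d\log k}{\log(2d/m)}\right).$$
*The lower bound is attained by games with $O(d)$ vertices, which are binary when $k=2$.*

PROOF. The upper bound is Theorem 3.4. For the lower bound, put $L_0=\lceil4\log(2d/m)\rceil+60$, and let $L$ be any integer with
$$L_0\le L\le2^{-8}\sqrt{d/\log d}.\tag{3}$$
Let $b$ be the largest power of 2 not exceeding $d/(2L)$, so that $b\ge\sqrt d$. Let $k'$ be the largest power of 2 not exceeding $\min\{k,b\}$, so that $\log k'=\Omega(\log k)$. Let $r=\min\{\lceil m/2\rceil,\,2^{-14}b\}$. We use the game of Section 4 with parameters $L,r,b,k'$.

Since $\rho+1\le2\log d$ and $b>d/(4L)$, inequality (3) gives $2L(\rho+1)\le b/2048$. Also $8r\le b/2048$, so the first condition of (2) holds. The second holds because $2b/r\le\max\{2d/m,2^{15}\}$. The game has at most $d$ max vertices, at most $m$ min vertices and $O(d)$ vertices in all.

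Now take $L=L_0$ and $Q=\lfloor b\log k'/(2000L)\rfloor$. Then $LQ=\Omega(d\log k/\log(2d/m))$, and Lemma 5.2 applies. □

**THEOREM 5.4.** *Let $\log d\le m\le d$. On halting binary SSGs with $d$ max vertices and $m$ min vertices, the worst-case expected number of switches of Function facet is $e^{\Theta(\sqrt{dm})}$. The lower bound is attained by games with $O(d)$ vertices.*

PROOF. The upper bound is Theorem 3.5. In the previous proof take $k=2$ and $L=\max\{L_0,\lfloor2^{-8}\sqrt{d/m}\rfloor\}$, which satisfies (3). Then $L=\Theta(\sqrt{d/m})$, $b=\Theta(\sqrt{dm})$ and $r=\Theta(m)$. Apply Lemma 5.2 with $Q=\lfloor\min\{r/2,\,b/(2000L)\}\rfloor$. Since $m\ge\log d$ is large, $Q=\Theta(m)$, and so $LQ=\Theta(\sqrt{dm})$. □

A P-LCP asks for vectors $z_0,z_1\ge0$ with $z_0=Az_1+f$ and $z_0^{\top}z_1=0$, where all principal minors of $A$ are positive. Its complementary bases are the vertices of a cube. Suppose that the problem is nondegenerate, and direct an edge of the cube away from a basis when the corresponding basic variable is negative. Then every face has a unique sink [StW].

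Random-Facet finds the sink of a random facet through the current vertex. If necessary, it then pivots and finds the sink of the opposite facet. The randomized Murty rule orders the indices at random once, and always pivots on the first index whose basic variable is negative.

**COROLLARY 5.5.** *For every large $n$, there are a nondegenerate P-LCP of dimension at most $n$ and an initial basis from which Random-Facet and the randomized Murty rule both make $2^{\Omega(n)}$ pivots in expectation.*

PROOF. Take the game built for Theorem 5.4 with $d=m=\lfloor n/2\rfloor$, without padding. We write it as a P-LCP, following [GR] and [JS]. Number the edges of each controlled vertex 0 and 1. After edge $e$ of $x$ is taken, let $P_e(x,x')$ be the probability that $x'$ is the next controlled vertex, and let $f_e(x)$ be the probability that $[1]$ is reached before any controlled vertex. Let $J$ be the diagonal matrix with $1$ at max vertices and $-1$ at min vertices.

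Put $z_e=J((I-P_e)v-f_e)$ for $e=0,1$. Eliminating $v$ gives an LCP with the matrix
$$A=J(I-P_0)(I-P_1)^{-1}J.$$
Its principal minors are the numbers $\det(I-P_B)/\det(I-P_1)$, where $P_B$ is the transition matrix of a basis $B$. They are positive because the game is halting. A basic variable is negative exactly when the corresponding edge violates the basis.

Perturb the constant vector so that the problem becomes nondegenerate and no nonzero basic variable changes sign. The sink of each face is then an optimal basis of the corresponding sub-game, and every critical edge still causes a pivot. So Random-Facet satisfies the recurrence (1) of Function facet with "$\ge$" in place of "$=$". This is all that Lemma 5.2 uses.

The Murty rule first reaches the sink of the facet that fixes the last index. If necessary, it then pivots on that index and reaches the sink of the opposite facet. These sinks do not depend on the order of the other indices, which is uniform. By induction on the dimension, the two rules make the same expected number of pivots. □

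## 6. Extending the Lower Bound to PGs, MPGs and DPGs

In this section every vertex belongs to one of the players, and the maximizer wins a PG when the largest color seen infinitely often is even. As in [H], the games are solved through the standard reductions [Pu], [ZP].

A PG with $n$ vertices becomes an MPG when each edge leaving a vertex of color $c$ is given the weight $(-n)^c$. The MPG becomes a DPG with a discount factor $\lambda$ close to 1. We need only $1-\lambda\le n^{-2}$, which the choice in [ZP] satisfies. The DPG becomes a halting SSG when an average vertex is placed on each edge. This last step preserves the controlled edges, and changes the values of all sub-games by one increasing affine map. We may therefore analyze Function joint on the DPG.

**The game.** Let $b$ be a large power of 2, let $\varepsilon=2^{-11}$, and let $r=\varepsilon b$. A vertex $z_0$ has color 1 and a loop as its only edge. A vertex $\kappa$ has color 3 and a single edge to the vertex $w$ defined below. All other vertices have color 2. For a vertex $x$, put $x^{+0}=x$, and let $x^{+j}$ be a vertex with a single edge to $x^{+(j-1)}$.

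For $1\le j\le b$, the max vertex $z_j$ has a *long* edge to $z_{j-1}^{+8}$, a *short* edge to $z_{j-1}$, and an *exit* edge to $\kappa^{+10j}$. Start with the pair $(z_b,z_0^{+b})$. For $R=b/2,b/4,\dots,1$, replace the current pair $(x,y)$ by
$$\big(x\vee y^{+8R},\ x\wedge y^{+8R}\big).$$
Call the final pair $(p,q_0)$, and put $q=q_0^{+4}$. The relay consists of
$$a_j=w\vee q,\qquad y_j=p\wedge\alpha\qquad(1\le j\le r),\qquad w=p^{+2}\vee\beta,$$
where $\alpha$ is one min vertex with edges to all $a_j$, and $\beta$ is one max vertex with edges to all $y_j$. The game has $n=\Theta(b)$ vertices and $O(n)$ edges.

A sub-game is now called *regular* if each of $z_1,\dots,z_b$ lacks at most one edge and no other edge is missing. Let $K$ be its number of long edges. A vertex $z_j$ is *intact* if it has all three edges.

**LEMMA 6.1.** *Let $H$ be regular.*

(a) *Every optimal basis contains all long edges of $H$, and it contains all $(a_l,q)$ if $K$ is odd. The long edge of an intact vertex is critical.*

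(b) *If $K$ is even, then $h=(a_j,w)$ is critical. Every optimal basis of $H-h$ contains all long edges of $H$ and all $(y_l,\alpha)$.*

(c) *If $K$ is even, then $h=(y_j,p)$ is critical. Every optimal basis of $H-h$ contains all exit edges of $H$.*

PROOF. An increasing affine map turns the weights of the colors $1,2,3$ into $0,1,-(n-1)$. Write the discounted value of $x$ as $1-\lambda^{\ell(x)}$, where $-\infty<\ell(x)\le\infty$. The value is increasing in $\ell(x)$. At a vertex of color 2, the value equation says that $\ell$ is one more than at the best successor. The other two equations are
$$\ell(z_0)=0,\qquad\lambda^{\ell(\kappa)}=(1-\lambda)n+\lambda^{\ell(w)+1}.$$
Again it suffices to exhibit solutions.

For (a) and (b), ignore the exit edges at first. Then $\ell(z_b)=b+8K$, so the $\ell$-difference of the starting pair is $8K$. Each replacement turns a difference $8K'$ into $8|K'-R|$. The final difference is 8 if $K$ is even and 0 if $K$ is odd. The following table gives $\ell(x)-\ell(p)$ in a solution of the relay equations.

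| | $q$ | $w$ | $a_l$ | $\alpha$ | $y_l$ | $\beta$ |
|---|---|---|---|---|---|---|
| $K$ even | $-4$ | $3$ | $4$ | $5$ | $1$ | $2$ |
| $K$ odd | $4$ | $3$ | $5$ | $6$ | $1$ | $2$ |
| $K$ even, without $(a_j,w)$ | $-4$ | $3$ | $4$, but $-3$ for $l=j$ | $-2$ | $-1$ | $0$ |

In each case, $\ell(w)$ counts the vertices of color 2 on a simple path that avoids all $\kappa^{+i}$. Hence $\ell(w)+10b\le n-2$. Since $1-\lambda\le n^{-2}$, Bernoulli's inequality gives
$$\lambda^{\ell(\kappa)+10b}=(1-\lambda)n\lambda^{10b}+\lambda^{\ell(w)+1+10b}>(1-\lambda)(n-1)+1-(1-\lambda)(n-1)=1.$$
So the head of every exit edge has negative $\ell$, and we were right to ignore these edges. Parts (a) and (b) follow.

For (c), set $\ell=\infty$ at $w$, at all $a_l$, and at $\alpha,y_j$ and $\beta$. Evaluate the remaining vertices in order, starting from $\kappa$. Now $0<\ell(\kappa)<\infty$, and by induction $\ell(z_i)\le\ell(\kappa)+10i+1$. So the heads of the long and short edges of $z_i$ have $\ell\le\ell(\kappa)+10i-1$. The exit edge is therefore the unique best edge whenever it is present. □

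**THEOREM 6.2.** *There are PGs with three colors, $n$ vertices and $O(n)$ edges, for arbitrarily large $n$, on which Function joint makes $e^{\Theta(n)}$ switches in expectation from a suitable basis. The same holds for the corresponding MPGs, and for the corresponding DPGs with $1-n^{-2}\le\lambda<1$.*

PROOF. The upper bound follows from Lemma 3.1, which applies to every game with $O(n)$ edges. For the lower bound, we distinguish four types of pairs $(H,C)$ with $H$ regular.

1. $K$ is odd, and $C$ contains the exit edges of all intact vertices.
2. $K$ is even, and $C$ contains the exit edges of all intact vertices.
3. $K$ is even, and $C$ contains the long edges of all intact vertices and all $(a_l,q)$.
4. $K$ is even, and $C$ contains the long edges of all intact vertices and all $(y_l,\alpha)$.

Consider choosing an edge of an intact vertex in step 2 of the algorithm. For types 1 and 2, the call in step 3 has the same type if the edge is short, and the other of these two types if it is long. For types 3 and 4, both the short edge and the exit edge preserve the type.

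Lemma 6.1 supplies three kinds of calls in step 5. The long edge of an intact vertex leads from type 2 to type 3. Each edge $(a_j,w)$ leads from type 3 to type 4. Each edge $(y_j,p)$ leads from type 4 to type 2.

Let $f_i(t)$ be the minimum of $U(H,C)$ over the pairs of type $i$ in which at most $t$ of the vertices $z_1,\dots,z_b$ are not intact. For large $b$ we have $N\le2b+5r$, and so $(b-r)/N\ge(1-4\varepsilon)/2$. For $t<r$, writing $f_i'=f_i(t+1)$, we obtain from (1) that
$$\begin{pmatrix}f_1(t)\\f_2(t)\\f_3(t)\\f_4(t)\end{pmatrix}\ge(1-4\varepsilon)\begin{pmatrix}(f_1'+f_2')/2\\(f_1'+f_2'+f_3')/2\\f_3'+\varepsilon f_4'/2\\f_4'+\varepsilon f_2'/2\end{pmatrix}.$$

Let $x=(1-10\varepsilon,\ 1,\ \frac1{100},\ \frac1{10})$. Since $\varepsilon\le1/2000$, substituting $x$ for $f'$ makes the column on the right at least $(1+5\varepsilon)x$. Also $f_i(r)\ge1\ge x_i$. By downward induction on $t$,
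$$f_2(0)\ge\big((1-4\varepsilon)(1+5\varepsilon)\big)^r=(1+\varepsilon-20\varepsilon^2)^{\varepsilon b}=e^{\Omega(n)}.$$
The whole game, together with any basis that contains all exit edges, has type 2. □

## 7. Concluding Remarks

The two levels of Halman's algorithm cannot be merged into one run of the Sharir–Welzl algorithm without losing the subexponential bound. Lemma 3.2 locates the difficulty. Switches of the maximizer freeze edges, as in an LP-type problem, but one step of the minimizer can release all of them. Our games make this happen often enough to match the upper bounds, up to a constant factor in the exponent. The case $m>d$ follows by exchanging the players and the sinks.

Two ranges remain open. For dense PGs, MPGs and DPGs, the worst case of Function joint lies between $e^{\Omega(n)}$ and $e^{O(n\log n)}$. For Function facet, we have not shown that $e^{O(\sqrt{dm})}$ is tight when $m<\log d$. Our lower bounds also concern the expectation only, and it would be interesting to know whether they can be made to hold with high probability.

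## References

[CJK+] C. S. Calude, S. Jain, B. Khoussainov, W. Li and F. Stephan, Deciding parity games in quasipolynomial time, *Proceedings of the 49th ACM Symposium on Theory of Computing*, pp. 252–263 (2017).

[Co1] A. Condon, The complexity of stochastic games, *Information and Computation* **96**, 203–224 (1992).

[Co2] A. Condon, On algorithms for simple stochastic games, *Advances in Computational Complexity Theory*, DIMACS Series 13, American Mathematical Society (1993).

[DR] D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, *Random Structures & Algorithms* **13**, 99–124 (1998).

[FFGL] J. Foniok, K. Fukuda, B. Gärtner and H.-J. Lüthi, Pivoting in linear complementarity: two polynomial-time cases, *Discrete & Computational Geometry* **42**, 187–205 (2009).

[FHZ] O. Friedmann, T. D. Hansen and U. Zwick, Random-Facet and Random-Bland require subexponential time even for shortest paths, arXiv:1410.7530 (2014).

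[FJS] J. Fearnley, M. Jurdziński and R. Savani, Linear complementarity algorithms for infinite games, arXiv:0909.5653 (2009).

[G] B. Gärtner, The Random-Facet simplex algorithm on combinatorial cubes, *Random Structures & Algorithms* **20**, 353–381 (2002).

[GMRS] B. Gärtner, J. Matoušek, L. Rüst and P. Škovroň, Violator spaces: structure and algorithms, *Discrete Applied Mathematics* **156**, 2124–2141 (2008).

[GR] B. Gärtner and L. Rüst, Simple stochastic games and P-matrix generalized linear complementarity problems, *Fundamentals of Computation Theory*, Lecture Notes in Computer Science 3623, pp. 209–220 (2005).

[H] N. Halman, Simple stochastic games, parity games, mean payoff games and discounted payoff games are all LP-type problems, *Algorithmica* **49**, 37–50 (2007).

[JS] M. Jurdziński and R. Savani, A simple P-matrix linear complementarity problem for discounted games, *Computability in Europe*, Lecture Notes in Computer Science 5028, pp. 283–293 (2008).

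[K] D. E. Knuth, Estimating the efficiency of backtrack programs, *Mathematics of Computation* **29**, 121–136 (1975).

[L] W. Ludwig, A subexponential randomized algorithm for the simple stochastic game problem, *Information and Computation* **117**, 151–155 (1995).

[Ma] J. Matoušek, Lower bounds for a subexponential optimization algorithm, *Random Structures & Algorithms* **5**, 591–607 (1994).

[Mo] W. D. Morris, Jr., Randomized pivot algorithms for P-matrix linear complementarity problems, *Mathematical Programming* **92**, 285–296 (2002).

[MSW] J. Matoušek, M. Sharir and E. Welzl, A subexponential bound for linear programming, *Algorithmica* **16**, 498–516 (1996).

[Pu] A. Puri, Theory of hybrid systems and discrete event systems, Ph.D. dissertation, University of California, Berkeley (1995).

[SF] A. Soleymani and G. Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122 (2026).

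[StW] A. Stickney and L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Mathematics of Operations Research* **3**, 322–333 (1978).

[SW] M. Sharir and E. Welzl, A combinatorial bound for linear programming and related problems, *Proceedings of STACS 92*, Lecture Notes in Computer Science 577, pp. 569–579 (1992).

[T] M. Telgarsky, Benefits of depth in neural networks, *Proceedings of the 29th Conference on Learning Theory*, pp. 1517–1539 (2016).

[Z] U. Zwick, Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs, arXiv:2607.06334 (2026).

[ZP] U. Zwick and M. Paterson, The complexity of mean payoff games on graphs, *Theoretical Computer Science* **158**, 343–359 (1996).
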